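# How Many Predictors Must a Model Average Use? Sharp Rates for High Dimensional Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how sparse a quantile forecast can be while competing with the best linear model on $k$ of $p$ predictors, when all such models may be misspecified. We consider the check loss, independent observations, sub-Gaussian predictors with arbitrary covariance, and a bounded conditional density that is locally bounded away from zero. Suppose that $p$ exceeds a sufficiently large fixed power of $2k$ and that $k\ln(p/k)/n$ is small. Then the minimax regret of forecasts using at most $s\ge k$ predictors is of order
$$\frac{k\ln(p/k)}{n}+\sqrt{\frac{(2k-s)_+\ln(p/k)}{n}}.$$
Thus $2k$ predictors attain the unrestricted optimal rate, whereas $2k-1$ leave a regret of order at least $n^{-1/2}$. The upper bound is attained by an average of two fitted models. The lower bound uses highly collinear Gaussian predictors built from error-correcting codes, and it also covers nonlinear forecasts. When collinearity is bounded and $k<s\le2k$, the minimax regret is instead of order $\min\{\sqrt{k\ln(p/k)/n},\ k^2\ln(p/k)/((s-k)n)\}$.

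**Keywords:** Minimax regret; Model averaging; Multicollinearity; Quantile regression; Sparsity

**JEL Classification:** C21, C52, C53.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often applied with far more potential predictors than a forecaster wishes to keep. A short list of predictors is easier to interpret and cheaper to maintain. Model selection delivers such a list, but it must commit to one of many nearly tied models. Model averaging hedges among them, at the cost of using every predictor in every model with positive weight.

Following Hansen (2007), asymptotically optimal averaging was developed for quantile regression by Lu and Su (2015) and Wang et al. (2023). Parsimonious averaging was studied for mean regression by Zhang et al. (2020), and Cui and Yang (2026) asked whether a small candidate collection can retain the gain of all-subset averaging. Our starting point is Bao et al. (2023). Motivated by collinear and redundant predictors, they penalize both the weights and the averaged coefficients, in order to obtain optimality and sparsity together. Their theorems concern the loss and the convergence of the estimators, and do not say how far these two aims are compatible.

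The theory of aggregation answers this question in extreme cases. Among $M$ fixed forecasts, any selector can have regret of order $\sqrt{\ln M/n}$, while averaging attains $\ln M/n$ for suitably curved losses; see Juditsky et al. (2008), Lecué and Rigollet (2014) and Høgsgaard et al. (2026). The role of convexity in this gap goes back to Lee et al. (1998). Audibert (2007) attained the fast rate with only two nonzero weights, and Gaïffas and Lecué (2011) identified two as the minimal number; see also Dai et al. (2012).

For least squares with a $k$-sparse benchmark, Rigollet and Tsybakov (2011) attained the rate $k\ln(p/k)/n$ with an average that is in general dense. Liang et al. (2015) analyzed Audibert's estimator for general classes. On a $k$-sparse class, it uses at most $2k$ predictors. A separate literature allows extra predictors for computational reasons (Shalev-Shwartz et al., 2010; Foster et al., 2015).

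To our knowledge, the statistical problem for budgets strictly between $k$ and $2k$ has not been solved. It does not reduce to counting models. Candidate models overlap, so two of them can be averaged with as few as $k+1$ predictors. Moreover, a forecaster may use part of a model, or predictors that belong to no good model.

This paper makes three contributions, all for independent data and the check loss under Assumptions 1 and 2 below.

First, we construct an average that uses at most $s=2k-r$ predictors. Apart from a term in $\ln(k/r)$, its additional regret is of order $\sqrt{r\ln(p/k)/n}$.

Second, we prove that this order is unavoidable when $p/k$ exceeds a large fixed power of $2k/r$. This is the main result. It requires exponentially many nearly tied models such that no set of $s$ predictors can hedge among them, and we obtain them from a coding construction. For example, if $p/k$ is large, a budget of $1.99k$ predictors has the same worst-case rate as selecting a single model.

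Third, we show that collinearity is the cause. Under a bound on variance inflation, one extra predictor restores a $1/n$ rate, and we find the exact order of the regret for every budget up to $2k$.

Section 2 describes the estimator. Section 3 gives the theory for arbitrary covariance, and Section 4 treats bounded collinearity. Section 5 concludes. All proofs are in the Appendix.

## 2 Model Averaging Estimation

### 2.1 Model Framework

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf x)\in\mathbb R\times\mathbb R^p$. Fix $\tau\in(0,1)$, and let $q(\mathbf x)$ be the $\tau$th conditional quantile of $y$, which need not be linear. Write $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$. The risk of a forecast $f$ is
$$R(f)=\mathbb E[\rho_\tau(y-f(\mathbf x))-\rho_\tau(y-q(\mathbf x))].$$
Differences in $R$ equal differences in the Kullback–Leibler loss at a new observation under the asymmetric Laplace quasi-likelihood (Komunjer, 2005).

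For $\theta\in\mathbb R^{p+1}$, put
$$z_\theta=\theta_0+\sum_{l=1}^p\theta_lx_l,\qquad \|\theta\|=(\mathbb Ez_\theta^2)^{1/2},\qquad R(\theta)=R(z_\theta).$$
We call $\theta$ *$k$-sparse* if at most $k$ slopes are nonzero. Throughout, $p\ge2k$. Let $\theta^*$ minimize $R$ over the $k$-sparse vectors, and define
$$\operatorname{Reg}(f)=R(f)-R(\theta^*),\qquad \varepsilon_n=\frac{k\ln(ep/k)}{n}.$$
The benchmark $\theta^*$ is at least as good as every weighted combination of linear models that involves at most $k$ predictors in total.

A *procedure* maps the sample, possibly with randomization, to a set $\widehat S\subset\{1,\dots,p\}$ and a forecast $\widehat f$ that depends on $\mathbf x$ only through $\mathbf x_{\widehat S}$. We say that it uses $|\widehat S|$ predictors.

**Remark 1.** Asymptotic optimality is usually stated as convergence of a ratio of losses to one. When the optimal loss per observation is of constant order, this says only that the gap to the benchmark vanishes. The size of the regret is needed to distinguish averaging from selection.

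### 2.2 Weight Choice Criterion

Let $L_n(\theta)=n^{-1}\sum_i\rho_\tau(y_i-z_\theta(\mathbf x_i))$. For a set $S$ of predictors, let $\widehat\theta_S$ minimize $L_n$ over the vectors with slopes supported in $S$. Given a family $\mathcal S$ of $k$-element sets, choose
$$S_1\in\operatorname*{argmin}_{S\in\mathcal S}L_n(\widehat\theta_S),\qquad (\widehat w,S_2)\in\operatorname*{argmin}_{w\in[0,1],\,S\in\mathcal S}L_n\big((1-w)\widehat\theta_{S_1}+w\widehat\theta_S\big).$$
The averaging estimator is
$$\widehat\theta(\mathcal S)=(1-\widehat w)\widehat\theta_{S_1}+\widehat w\,\widehat\theta_{S_2}.\tag{1}$$
This is the star algorithm of Audibert (2007), applied to fitted quantile regressions.

### 2.3 Implementation Algorithm

To meet a budget $s\ge k$, put $r=(2k-s)_+$. We force the two models in (1) to share $r$ predictors and select the shared part on a validation sample.

**Algorithm 1** (Averaging with at most $s$ predictors). If $r=0$, return (1) with $\mathcal S$ the family of all $k$-element sets. Otherwise proceed as follows.

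*Step 1.* Divide the predictors into $\lfloor k/r\rfloor$ groups whose sizes differ by at most one. Let $\mathcal T$ consist of all $r$-element sets that lie within one group.

*Step 2.* For each $T\in\mathcal T$, compute (1) on the first half of the sample with $\mathcal S_T=\{S:|S|=k,\ S\supset T\}$.

*Step 3.* Return the estimator from Step 2 with the smallest check loss on the second half.

## 3 Minimax Theories

We impose the following conditions, with a constant $K\ge1$ and a positive nonincreasing function $\omega$ on $[0,\infty)$.

**Assumption 1.** For every $\theta$ with $\|\theta\|>0$, $\mathbb E\exp\{z_\theta^2/(K^2\|\theta\|^2)\}\le2$.

**Assumption 2.** $\mathbb Eq(\mathbf x)^2\le K^2$. The conditional density $f_0(\cdot|\mathbf x)$ of $y-q(\mathbf x)$ satisfies $\omega(|u|)\le f_0(u|\mathbf x)\le K$ for all $u$, almost surely.

**Remark 2** (Discussion of the assumptions). Neither assumption restricts the covariance of $\mathbf x$ or requires a correct candidate model. Let $\mathcal G$ be the class of centered jointly Gaussian laws with
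$$1\le\operatorname{var}(y|\mathbf x)\le\operatorname{var}(y)\le2.$$
Write $\phi$ for the standard normal density and $u_\tau$ for its $\tau$th quantile. Every law in $\mathcal G$ satisfies both assumptions with $K=3+2|u_\tau|$ and $\omega(u)=\phi(u+|u_\tau|)/\sqrt2$.

Below, $c$ and $C$ denote positive constants that depend only on $(\tau,K,\omega)$ and may change between occurrences.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $s\ge k$, $u\ge1$, and $\varepsilon=\varepsilon_n+u/n\le c$. The output of Algorithm 1 uses at most $s$ predictors. With probability at least $1-2e^{-u}$, its regret is at most $C\varepsilon$ if $r=0$, and at most*
$$C\varepsilon+C\sqrt{\frac{r\ln(ep/k)+\ln(k/r)+u}{n}}$$
*if $r\ge1$.*

The converse rests on the following lemma. Set $\zeta=10^{-5}$.

**Lemma 1.** *There are absolute constants $C_0\ge16$ and $c_0>0$ with the following property. Let $1\le r\le k$ and $p/k\ge(2k/r)^{C_0}$. Then there exist an integer $D\ge16$ with $c_0r\ln(p/k)\le D\le r\ln(p/k)$, a subspace $\mathcal C\subset\mathbb R^p$, a linear map $(t,v):\mathcal C\to\mathbb R\times\mathbb R^D$, and a set $\mathcal V\subset\{-1,1\}^D$ such that:*

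*(a) $|\mathcal V|\ge2^{D/2}$, and distinct elements of $\mathcal V$ differ in more than $\zeta D$ coordinates;*

*(b) for each $v\in\mathcal V$, $(1,v)$ is the image of a vector in $\mathcal C$ with $k$ nonzero entries;*

*(c) the image of any vector in $\mathcal C$ with at most $2k-r$ nonzero entries is a scalar multiple, possibly zero, of some $(1,v)$ in which all coordinates of $v$ are odd integers.*

Averaging two of the vectors in (b) moves $v$ inside the sphere of radius $\sqrt D$, which reduces variance. By (c), no vector with $t=1$ and at most $2k-r$ nonzero entries can do so.

**Theorem 2.** *Suppose $\varepsilon_n\le1$, and consider any procedure.*

*(i) If $p\ge2^{16}k$, there is a law in $\mathcal G$ with independent predictors under which $\operatorname{Reg}(\widehat f)\ge c\varepsilon_n$ with probability at least $1/2$.*

*(ii) Let $k\le s<2k$, $r=2k-s$, and $p/k\ge(2k/r)^{C_0}$. There is a law in $\mathcal G$ under which, with probability at least $1/2$,*
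$$|\widehat S|>s\qquad\text{or}\qquad\operatorname{Reg}(\widehat f)\ge c\sqrt{\frac{r\ln(ep/k)}{n}}.$$

Part (i) is the check-loss version of a classical bound (Raskutti et al., 2011) and is included for completeness.

Part (ii) applies to any choice of candidate models, weights, penalties and screening rules, including those of Bao et al. (2023). It also applies to nonlinear functions of the retained predictors. The law of $\mathbf x$ in the proof depends only on $(n,p,k,s)$, so the procedure may know it. That law is highly collinear, and Section 4 shows that this cannot be avoided.

For a class $\mathcal P$, define the *minimax regret* $\mathcal R_n(s;\mathcal P)$ as the infimum of the numbers $b\ge0$ for which some procedure always uses at most $s$ predictors and satisfies $\sup_{P\in\mathcal P}P\{\operatorname{Reg}(\widehat f)>b\}\le1/4$. Let $\mathcal P_0$ be the class defined by Assumptions 1 and 2, with $(K,\omega)$ chosen so that $\mathcal G\subset\mathcal P_0$. Theorem 1 with $u=3$ and Theorem 2 give the following result.

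**Corollary 1.** *If $\varepsilon_n\le c$ and $p/k\ge(2k)^{C_0}$, then for every $s\ge k$,*
$$\mathcal R_n(s;\mathcal P_0)\asymp\frac{k\ln(ep/k)}{n}+\sqrt{\frac{(2k-s)_+\ln(ep/k)}{n}}.$$
*For a given $s<2k$, the weaker condition $p/k\ge\{2k/(2k-s)\}^{C_0}$ suffices.*

## 4 Model Averaging under Bounded Collinearity

We now bound the variance inflation of small sets of predictors.

**Assumption 3.** For some $\kappa\ge1$ and every $2k$-sparse $\theta$,
$$\sum_{l=1}^p\theta_l^2\operatorname{var}(x_l)\le\kappa\operatorname{var}(z_\theta).$$

Under this condition, a few predictors from a competing model already provide part of the benefit of averaging with it.

**Algorithm 2** (Selection followed by enlargement).

*Step 1.* Choose $S_1$ to minimize $L_n(\widehat\theta_S)$ over $|S|=k$.

*Step 2.* Return the $\widehat\theta_S$ with the smallest $L_n(\widehat\theta_S)$ among the sets $S\supset S_1$ with $|S|=s$.

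**Theorem 3.** *Suppose Assumptions 1–3 hold, $k<s\le2k$, $u\ge1$, and $\varepsilon=\varepsilon_n+u/n\le c$. With probability at least $1-e^{-u}$, the regret of Algorithm 2 is at most*
$$C\min\Big\{\sqrt\varepsilon,\ \frac{\kappa k}{s-k}\,\varepsilon\Big\}.$$

**Theorem 4.** *Suppose $p\ge2^{16}k$ and $\varepsilon_n\le1$. In each case below, for every procedure there is a law in $\mathcal G$ satisfying Assumption 3 under which $P\{|\widehat S|>s\text{ or }\operatorname{Reg}(\widehat f)\ge c\psi\}\ge1/2$.*

*(i) $\kappa\ge2$, $k<s\le2k$, and $\psi=\min\{\sqrt{\varepsilon_n},\ k\varepsilon_n/(s-k)\}$.*

*(ii) $\kappa\ge27k$, $k\le s<2k$, and $\psi=\min\{\sqrt{\ln(p/k)/n},\ \kappa\ln(p/k)/(kn)\}$.*

Let $\mathcal P_\kappa$ consist of the laws in $\mathcal P_0$ that satisfy Assumption 3. The two theorems combine as follows.

**Corollary 2.** *Suppose $p\ge2^{16}k$, $\varepsilon_n\le c$ and $\kappa\ge2$. For $k<s\le2k$, with constants that may also depend on $\kappa$,*
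$$\mathcal R_n(s;\mathcal P_\kappa)\asymp\min\Big\{\sqrt{\varepsilon_n},\ \frac{k}{s-k}\,\varepsilon_n\Big\}.$$
*For $k<s<2k$, with constants that may depend on $k$ but not on $\kappa$,*
$$\mathcal R_n(s;\mathcal P_\kappa)\asymp\min\Big\{\sqrt{\frac{\ln p}{n}},\ \frac{\kappa\ln p}{n}\Big\}.$$

Thus, for fixed $\kappa$, any fixed percentage of extra predictors gives the optimal rate. For fixed $k$, the slow rate below the budget $2k$ returns once $\kappa$ reaches order $\sqrt{n/\ln p}$.

## 5 Conclusion

Under the stated conditions, sparsity and an optimal regret rate are compatible. Without a restriction on collinearity, however, a $1/n$ rate requires twice as many predictors as the benchmark, and Corollary 1 gives the cost of every smaller budget.

Several questions remain. The lower bounds hold for any time series class that contains the independent Gaussian samples used here, but the upper bounds are proved only for independent data. Other tick-exponential losses are not covered. The algorithms take $k$ as given and search over subsets, so they are not computationally efficient in general. Finally, $C_0$ is large and has not been optimized, and the joint dependence on $\kappa$ and $k$ is not determined.

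## Appendix

### Appendix A: Auxiliary Lemmas

Lemmas A.1–A.3 use Assumptions 1 and 2. Fix a $k$-element set $S^*$ that contains the support of the slopes of $\theta^*$.

**Lemma A.1.** *There are constants $B$ and $\mu\in(0,K]$ such that $R(\theta)>K+1$ whenever $\|\theta\|\ge B$, and*
$$\frac\mu2\|\Delta\|^2\le R(\theta+\Delta)-R(\theta)-\nabla R(\theta)^\top\Delta\le\frac K2\|\Delta\|^2.\tag{A.1}$$
*The upper bound holds for all $\theta,\Delta$. The lower bound holds when $\|\theta\|\le B$ and $\|\theta+\Delta\|\le B$. Moreover, $R(0)\le K$ and $\|\theta^*\|\le B$.*

*Proof.* Assumption 1 gives $\mathbb Ez_\theta^4\le2K^4\|\theta\|^4$. By Hölder's inequality, $\mathbb E|z_\theta|\ge\|\theta\|/(\sqrt2K^2)$.

Let $F_0(\cdot|\mathbf x)$ be the distribution function of $f_0(\cdot|\mathbf x)$. The conditional risk of the forecast $q(\mathbf x)+z$ is
$$\int_0^z\{F_0(u|\mathbf x)-\tau\}\,du\ge\omega(1)(|z|-1).$$
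Hence $R(\theta)\ge c\|\theta\|-C$. This gives $B$ and the existence of $\theta^*$. Since $R(0)\le\mathbb E|q|\le K$, we have $\|\theta^*\|\le B$.

Along a line in direction $\Delta$, the derivative of $R$ is absolutely continuous, with derivative $\mathbb E[f_0(z_\theta-q|\mathbf x)z_\Delta^2]\le K\|\Delta\|^2$. Let $\|\theta\|\le B$ and $M=3K^2(B+K)$. The Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E[z_\Delta^2\mathbf 1\{|z_\theta-q|>M\}]\le\sqrt2K^2\|\Delta\|^2(B+K)/M\le\|\Delta\|^2/2.$$
So the second derivative is at least $\mu\|\Delta\|^2$ with $\mu=\omega(M)/2$. Integration gives (A.1). □

**Lemma A.2.** *Fix $a\in(0,1]$ and $u\ge1$. Put $\varepsilon=\varepsilon_n+u/n$ and $b=C\varepsilon/a$ for a suitable $C$. With probability at least $1-e^{-u}$, every $2k$-sparse $\theta$ satisfies*
$$|L_n(\theta)-L_n(\theta^*)-\operatorname{Reg}(\theta)|\le a\|\theta-\theta^*\|^2+b.\tag{A.2}$$
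*If also $5aB^2+2b\le1$, then on this event every $2k$-sparse $\theta$ with $L_n(\theta)\le L_n(0)$ has $\|\theta\|\le B$.*

*Proof.* Let $\nu(\theta)$ be the quantity inside the absolute value. Since $\rho_\tau$ is 1-Lipschitz, $\nu(\theta)-\nu(\theta')$ has sub-Gaussian norm at most $C\|\theta-\theta'\|/\sqrt n$.

Consider a subspace of dimension at most $3k+1$ that contains $\theta^*$. By the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), the supremum of $|\nu|$ over the ball of radius $\varrho$ about $\theta^*$ in this subspace is at most $C\varrho\sqrt{(k+h)/n}$, with probability at least $1-2e^{-h}$.

Apply this to the supports $U\cup S^*$ with $|U|=2k$, of which there are at most $(ep/k)^{2k}$. For $i=0,1,\dots$, use
$$\varrho_i=2^i\sqrt\varepsilon/a,\qquad h_i=2k\ln(ep/k)+u+i+2.$$
With probability at least $1-e^{-u}$, all the suprema at radius $\varrho_i$ are at most $C2^i\sqrt{1+i}\,\varepsilon/a$, for every $i$.

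Given $\theta$, take the smallest $i$ with $\|\theta-\theta^*\|\le\varrho_i$. If $i=0$, (A.2) is immediate. If $i\ge1$, then $a\|\theta-\theta^*\|^2\ge4^{i-1}\varepsilon/a$. Since $C2^i\sqrt{1+i}-4^{i-1}$ is bounded above, (A.2) follows.

For the last claim, suppose $\|\theta\|>B$ and put $\theta'=B\theta/\|\theta\|$. Convexity gives $L_n(\theta')\le L_n(0)$. Applying (A.2) at $\theta'$ and at $0$ yields $R(\theta')\le K+5aB^2+2b\le K+1$, contrary to Lemma A.1. □

**Lemma A.3.** *Let $\eta>0$, $a\le\min(\eta,\mu)/40$ and $5aB^2+2b\le1$, and suppose (A.2) holds. Let $\theta_1$ be $k$-sparse with $L_n(\theta_1)\le\min\{L_n(\theta^*),L_n(0)\}$, and put $d_1=\|\theta_1-\theta^*\|$.*

*Let $\mathcal N\ni\theta_1$ be a set of $2k$-sparse vectors that is closed under taking midpoints with $\theta_1$. Suppose that a random element $\theta^\circ$ of $\mathcal N$ satisfies*
$$\mathbb E^\circ R(\theta^\circ)\le R(\theta_1)-\eta d_1^2+C_1b,\qquad\mathbb E^\circ\|\theta^\circ-\theta^*\|^2\le4d_1^2+C_1b,\tag{A.3}$$
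*where $\mathbb E^\circ$ holds the sample fixed. Then any minimizer $\widehat\theta$ of $L_n$ on $\mathcal N$ has $\operatorname{Reg}(\widehat\theta)\le(C_1+4)b$.*

*Proof.* Put $d=\|\widehat\theta-\theta_1\|$ and $\bar\theta=(\widehat\theta+\theta_1)/2$. By Lemma A.2, both $\widehat\theta$ and $\theta_1$ have norm at most $B$, and $\operatorname{Reg}(\theta_1)\le ad_1^2+b$. At $\widehat\theta$ and at $\bar\theta$, the right side of (A.2) is at most $E=2a(d^2+d_1^2)+b$.

From $L_n(\widehat\theta)\le L_n(\theta^\circ)$, (A.2) and (A.3),
$$\operatorname{Reg}(\widehat\theta)\le(7a-\eta)d_1^2+2ad^2+(2C_1+3)b.\tag{A.4}$$
From $L_n(\widehat\theta)\le L_n(\bar\theta)$, (A.2) and (A.1),
$$\operatorname{Reg}(\widehat\theta)\le\tfrac12\operatorname{Reg}(\widehat\theta)+\tfrac12\operatorname{Reg}(\theta_1)-\mu d^2/8+2E,$$
and therefore
$$\operatorname{Reg}(\widehat\theta)\le9ad_1^2+(8a-\mu/4)d^2+5b.\tag{A.5}$$
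Add (A.4) and (A.5). The resulting coefficients of $d_1^2$ and $d^2$ are nonpositive, which proves the claim. □

The lower bounds use the following standard form of Fano's inequality.

**Lemma A.4.** *Let $V$ be uniform on a finite set, and let the data have law $P_V$. Suppose $\mathrm{KL}(P_v,P_0)\le I$ for every $v$ and some law $P_0$. If a possibly randomized rule always returns a list containing at most a fraction $\pi_0<1$ of the values, then the list contains $V$ with probability at most $(I+\ln2)/\ln(1/\pi_0)$.*

*Proof.* Let $\pi_1$ be this probability. If the data instead have law $P_0$ independently of $V$, the probability is at most $\pi_0$. Data processing gives $I\ge\pi_1\ln(1/\pi_0)-\ln2$. □

Finally, for a law in $\mathcal G$, write $\sigma_S^2=\operatorname{var}(y|\mathbf x_S)\in[1,2]$. The smallest expected check loss among all functions of $\mathbf x_S$ is $\phi(u_\tau)\sigma_S$, and an affine function attains it. Consequently, for any $S$ with $|S|\le k$ and any $\gamma\ge0$,
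$$\sigma_{\widehat S}^2-\sigma_S^2\ge\gamma\quad\Longrightarrow\quad\operatorname{Reg}(\widehat f)\ge\phi(u_\tau)\gamma/3.\tag{A.6}$$

### Appendix B: Proofs of the Main Results

**Proof of Theorem 1.** First consider (1) for a family $\mathcal S$ containing $S^*$. Put $\eta=\mu/16$ and take $a$ to be a sufficiently small constant. For $\varepsilon\le c$, the numerical conditions of Lemma A.3 hold. We work on the event (A.2).

Let $\theta_1=\widehat\theta_{S_1}$ and $\tilde\theta=\widehat\theta_{S^*}$. Since $\theta^*$ minimizes $R$ in model $S^*$,
$$\tfrac\mu2\|\tilde\theta-\theta^*\|^2\le\operatorname{Reg}(\tilde\theta)\le a\|\tilde\theta-\theta^*\|^2+b.$$
Thus $\|\tilde\theta-\theta^*\|^2\le4b/\mu$ and $R(\tilde\theta)\le R(\theta^*)+2b\le R(\theta_1)+2b$. The midpoint $\theta^\circ=(\theta_1+\tilde\theta)/2$ satisfies
$$R(\theta^\circ)\le R(\theta_1)+b-\tfrac\mu8\|\theta_1-\tilde\theta\|^2\le R(\theta_1)-\eta d_1^2+2b$$
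and $\|\theta^\circ-\theta^*\|^2\le d_1^2/2+2b/\mu$. Apply Lemma A.3 with $\mathcal N$ the union of the segments searched in (1). It gives $\operatorname{Reg}(\widehat\theta(\mathcal S))\le C\varepsilon$, which settles the case $r=0$.

Now let $r\ge1$. Two members of $\mathcal S_T$ have a union of size at most $2k-r=s$. Some group contains at least $r$ elements of $S^*$, so $S^*\in\mathcal S_T$ for some $T\in\mathcal T$. On the event (A.2) for the first half of the sample, the estimator for this $T$ has regret at most $C\varepsilon$. On the same event, all estimators in Step 2 have norm at most $B$.

Each group has at most $4pr/k$ elements, so
$$|\mathcal T|\le(k/r)(4ep/k)^r.$$
Condition on the first half. For each estimator $\theta$ in Step 2, the centered validation mean of $\rho_\tau(y-z_\theta)-\rho_\tau(y)$ has sub-Gaussian norm at most $C/\sqrt n$. By a union bound, with probability at least $1-e^{-u}$, Step 3 adds at most $C\sqrt{(\ln|\mathcal T|+u)/n}$ to the regret. □

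**Proof of Lemma 1.** The construction combines three ideas from coding theory: sparse parity checks with unique neighbors (Sipser and Spielman, 1996), grouping of coordinates to amplify distance (Alon et al., 1992), and local marginal constraints (Feldman et al., 2005). Here the equations are over the reals, and the coefficients may have either sign.

Put $\ell=\lfloor\log_2(p/k)\rfloor$ and $r'=\lceil r/2\rceil$. For $C_0$ large enough,
$$\zeta\ell/2\ge\max\{16,\ln(ek/r')\}.$$
Let $D$ be the largest multiple of 16 not exceeding $\zeta r'\ell/2$. It satisfies the stated bounds.

*Step 1: parity checks.* Put $m=D/16$. We claim that there is a nonnegative integer $m\times D$ matrix $H$, with all column sums equal to four, that has the following property:

(U) For each nonempty $F\subset\{1,\dots,D\}$ with $|F|\le\zeta D$, the entries of some row in the columns $F$ sum to one.

Draw each column independently as the sum of four independent uniform basis vectors of $\mathbb R^m$. If (U) fails for a set of size $h$, its $4h$ draws fall in at most $2h$ rows. The probability of this for some set of size $h$ is at most
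$$\binom Dh\binom m{2h}\Big(\frac{2h}m\Big)^{4h}\le\Big(\frac{1024e^3h}{D}\Big)^h\le4^{-h}.$$
These bounds sum to less than one, which proves the claim.

Property (U) has two consequences for a real vector $z$ with $Hz=0$.

- (U1) If $z$ has at most $\zeta D$ nonzero coordinates, then $z=0$.
- (U2) If $z$ has at most $\zeta D$ noninteger coordinates, then $z\in\mathbb Z^D$.

Indeed, if the exceptional set $F$ were nonempty, the row given by (U) would force one coordinate in $F$ to be zero, or an integer, respectively.

As $v$ ranges over $\{-1,1\}^D$, a row of $H$ with sum $h$ produces at most $h+1$ values. The row sums average 64. By the arithmetic–geometric mean inequality, $Hv$ takes at most $65^{D/16}\le2^{D/2}$ values. Hence, for some $\beta$, the set
$$\mathcal V=\{v\in\{-1,1\}^D:Hv=\beta\}$$
has at least $2^{D/2}$ elements. Together with (U1), this proves (a).

*Step 2: overlapping groups.* There are sets $T_1,\dots,T_k\subset\{1,\dots,D\}$, each of size at most $\ell$, such that any $r'$ of them cover all but at most $\zeta D$ coordinates. To see this, form each set from $\ell$ independent uniform draws. The probability of failure is at most
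$$\binom k{r'}2^De^{-\zeta r'\ell}\le(2/e)^{\zeta r'\ell/2}<1.$$

*Step 3: the subspace.* Label coordinates of $\mathbb R^p$ by the pairs $(i,\alpha)$ with $1\le i\le k$ and $\alpha\in\{-1,1\}^{T_i}$. There are at most $k2^\ell\le p$ pairs. The coordinates with a given $i$ form block $i$.

Let $\mathcal C$ consist of the vectors $\theta$ that vanish on unlabeled coordinates and for which some $(t,v)\in\mathbb R\times\mathbb R^D$ satisfies
$$\sum_\alpha\theta_{i,\alpha}=t,\qquad\sum_\alpha\alpha_l\theta_{i,\alpha}=v_l\quad(1\le i\le k,\ l\in T_i),\qquad Hv=t\beta.$$
If $\theta=0$, then $t=0$, and $v=0$ by Step 2 and (U1). Hence $(t,v)$ is unique and depends linearly on $\theta$.

Given $v\in\mathcal V$, set $\theta_{i,\alpha}=1$ when $\alpha$ is the restriction of $v$ to $T_i$, and set all other entries to zero. This proves (b).

*Step 4: sparse vectors.* Let $\theta\in\mathcal C$ have at most $2k-r$ nonzero entries.

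If $t=0$, each block has either no nonzero entry or at least two. So at least $r'$ blocks vanish. By Step 2 and (U1), $v=0$.

If $t\ne0$, rescale so that $t=1$. Every block then has a nonzero entry, so at least $r$ blocks have exactly one, which must equal one. By Step 2, $v_l\in\{-1,1\}$ for all but at most $\zeta D$ coordinates. Fix $v^0\in\mathcal V$ and apply (U2) to $(v-v^0)/2$. All coordinates of $v$ are therefore odd integers, which proves (c). □

**Proof of Theorem 2.** In this proof and that of Theorem 4, the variables denoted by $g$, $\xi$ and $\epsilon$ are independent standard normals, and $|\cdot|$ is the Euclidean norm. In Lemma A.4, we reveal $g$ and $\xi$ to the procedure, which can only help it. The law $P_0$ is obtained by setting $\delta=0$ and keeping all other parameters fixed.

*Part (i).* Let $V$ be a uniform $k$-element set, and put $\delta^2=k\ln(p/k)/(4n)\le1/4$. Take
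$$x_l=g_l,\qquad y=\frac{\delta}{\sqrt k}\sum_{l\in V}g_l+\epsilon.$$
For any fixed $S$ with $|S|\le2k$,
$$P\{|S\cap V|\ge k/2\}\le4^k(k/p)^{k/2}=:\pi_0.$$
Since $p/k\ge2^{16}$, we have $\ln(1/\pi_0)\ge\frac38k\ln(p/k)\ge6\ln2$. Lemma A.4 with $I=n\delta^2/2$ shows that every data-dependent set $\tilde S$ of size at most $2k$ satisfies
$$P\{|\tilde S\cap V|<k/2\}\ge1/2.\tag{B.1}$$

Write $R_S$ for the risk when $V=S$. It equals the regret, since the true quantile is $k$-sparse. If $|S\cap S'|<k/2$, the two conditional quantiles differ by a centered normal variable $Z$ with variance in $[\delta^2,2\delta^2]$. A forecast error $z$ has conditional risk at least $c\min(z^2,1)$. Hence, for every $f$,
$$R_S(f)+R_{S'}(f)\ge c\,\mathbb E\min(Z^2/4,1)\ge c\delta^2.$$
Let $\tilde S$ minimize $R_S(\widehat f)$ over $|S|=k$. On the event in (B.1), $R_V(\widehat f)\ge c\delta^2/2$. This has probability at least $1/2$ on average over $V$, and thus for some value of $V$.

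*Part (ii).* Take the objects of Lemma 1 and extend $(t,v)$ linearly to $\mathbb R^p$. Let $\Gamma$ be the orthogonal projection onto $\mathcal C^\perp$. With $g\in\mathbb R^D$, $\xi\in\mathbb R^p$ and a number $L$ chosen below, define $\mathbf x$ by
$$\mathbf x^\top\theta=t(\theta)g_0+D^{-1/2}v(\theta)^\top g+L(\Gamma\theta)^\top\xi\qquad\text{for all }\theta\in\mathbb R^p.$$
For $v^*\in\mathcal V$, put
$$y=\tfrac12\big(g_0+\delta D^{-1/2}v^{*\top}g\big)+\epsilon,\qquad\delta^2=\frac D{4n}\le\frac14.$$
These laws belong to $\mathcal G$.

Suppose $\theta\in\mathcal C$ has image $(1,v)$ with odd integer coordinates. Define
$$N=\frac{1+|v|^2/D}2\ge1,\qquad\gamma=\frac{v^\top v^*}D,\qquad d=\frac{|v-v^*|^2}D.$$
Regression of $y$ on $\mathbf x^\top\theta$ explains variance $(1+\delta\gamma)^2/(8N)$. We have $2\gamma=2N-d$, $\gamma^2\le2N-1$ and $1-\delta^2\ge\delta$. Therefore
$$\frac{(1+\delta\gamma)^2}N\le(1+\delta)^2-\Big(1-\frac1N\Big)(1-\delta^2)-\frac{\delta d}N\le(1+\delta)^2-\delta\min(1,d).\tag{B.2}$$
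By Lemma 1(b), some $k$-element set $S_0$ explains variance at least $(1+\delta)^2/8$.

Now fix $S$ with $|S|\le s$. Let $\mathcal C_S$ be the subspace of vectors in $\mathcal C$ supported in $S$, and put
$$\bar\sigma_S^2=\min_{\theta\in\mathcal C_S}\mathbb E(y-\mathbf x^\top\theta)^2.$$
This quantity does not depend on $L$. By Lemma 1(c), $t=0$ implies $v=0$ on $\mathcal C_S$. So the image of $\mathcal C_S$ is either zero or the line spanned by one vector $(1,v_S)$ with odd integer coordinates.

Say that $S$ *matches* $v^*$ if $v_S$ exists and $|v_S-v^*|^2<\zeta D$. By Lemma 1(a), $S$ matches at most one element of $\mathcal V$. If it does not match $v^*$, then
$$\bar\sigma_S^2-\sigma_{S_0}^2\ge\zeta\delta/8.\tag{B.3}$$
This follows from (B.2) when $v_S$ exists, and from $\bar\sigma_S^2=\operatorname{var}(y)$ otherwise.

It remains to allow coefficients outside $\mathcal C$. We have
$$\sigma_S^2=\min_{\operatorname{supp}\theta\subset S}\Big\{\mathbb E\big(y-t(\theta)g_0-D^{-1/2}v(\theta)^\top g\big)^2+L^2|\Gamma\theta|^2\Big\}\le2.$$
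A minimizer thus has $|\Gamma\theta|\le\sqrt2/L$. On the vectors supported in $S$, the kernel of $\Gamma$ is $\mathcal C_S$, so the minimizer lies within $O(1/L)$ of $\mathcal C_S$. The triangle inequality gives $\bar\sigma_S\le\sigma_S+O(1/L)$. There are finitely many pairs $(S,v^*)$, so we can fix $L$ such that $\sigma_S^2\ge\bar\sigma_S^2-\zeta\delta/16$ for all of them.

Let $v^*$ be uniform on $\mathcal V$. Apply Lemma A.4 to the list of elements matched by $\widehat S$, taken to be empty if $|\widehat S|>s$. Here $I=n\delta^2/8=D/32$ and $\pi_0=2^{-D/2}$. As $D\ge16$, the list contains $v^*$ with probability less than $1/2$.

On the complementary event, either $|\widehat S|>s$, or (B.3) and the choice of $L$ give $\sigma_{\widehat S}^2-\sigma_{S_0}^2\ge\zeta\delta/16$. The result follows from (A.6) and $D\ge c_0r\ln(p/k)$. □

**Proof of Theorem 3.** Put $j=s-k$ and $\eta=\mu^2j/(16K\kappa k)$. Let $\widehat\theta$ be the output. It suffices to bound its regret by $C\min(\sqrt\varepsilon,\varepsilon/\eta)$.

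If $\eta<\sqrt\varepsilon$, apply Lemma A.2 with $a=\sqrt\varepsilon$. Since $L_n(\widehat\theta)\le\min\{L_n(\theta^*),L_n(0)\}$, the regret is at most $4aB^2+b\le C\sqrt\varepsilon$.

Otherwise take $a$ to be a sufficiently small constant multiple of $\eta$. Then $b\le C\sqrt\varepsilon$, and the numerical conditions of Lemma A.3 hold. Let $\theta_1=\widehat\theta_{S_1}$, and let $\mathcal N$ be the union of the models searched in Step 2. Put $\Delta=\theta^*-\theta_1$.

Choose $U\supset S_1\cup S^*$ with $|U|=2k$. Let $T$ be a uniform $j$-element subset of $U$. It contains a given element with probability $\pi=j/(2k)$ and a given pair with probability $\pi_2\le\pi$. Define $\Delta^T$ by
$$z_{\Delta^T}=\pi\,\mathbb Ez_\Delta+\sum_{l\in T}\Delta_l(x_l-\mathbb Ex_l).$$
Then $\mathbb E^\circ\Delta^T=\pi\Delta$. By Assumption 3,
$$\mathbb E^\circ\|\Delta^T\|^2=\pi^2(\mathbb Ez_\Delta)^2+\pi_2\operatorname{var}(z_\Delta)+(\pi-\pi_2)\sum_{l\in U}\Delta_l^2\operatorname{var}(x_l)\le\pi\kappa d_1^2.$$
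Since $R(\theta^*)\le R(\theta_1)$, the lower bound in (A.1) gives $\nabla R(\theta_1)^\top\Delta\le-\mu d_1^2/2$.

Set $\lambda=\mu/(2K\kappa)$ and $\theta^\circ=\theta_1+\lambda\Delta^T\in\mathcal N$. The upper bound in (A.1) yields
$$\mathbb E^\circ R(\theta^\circ)\le R(\theta_1)-\tfrac12\lambda\pi\mu d_1^2+\tfrac12K\lambda^2\pi\kappa d_1^2=R(\theta_1)-\eta d_1^2.$$
Also, $\mathbb E^\circ\|\theta^\circ-\theta^*\|^2\le2(1+\lambda^2\pi\kappa)d_1^2\le4d_1^2$. Lemma A.3 gives $\operatorname{Reg}(\widehat\theta)\le4b\le C\varepsilon/\eta$. □

**Proof of Theorem 4.** *Part (i).* Let $V$ and $\delta$ be as in the proof of Theorem 2(i). Put $j=s-k$ and $A=\min(1/2,\delta k/j)$, and take
$$x_l=g_l+\frac{g_0}{\sqrt k},\qquad y=Ag_0+\frac\delta{\sqrt k}\sum_{l\in V}g_l+\epsilon.$$
These laws are in $\mathcal G$. The covariance of $\mathbf x$ is $\mathbf I+\mathbf 1\mathbf 1^\top/k$, so Assumption 3 holds with $\kappa=2$.

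For a set $S$ of size $s$, the inverse covariance of $\mathbf x_S$ is $\mathbf I-\mathbf 1\mathbf 1^\top/(k+s)$. With $h=|S\cap V|$, this gives
$$\operatorname{var}(y)-\sigma_S^2=\frac{A^2s}{k+s}+\frac{2A\delta h}{k+s}+\frac{\delta^2h}k\Big(1-\frac h{k+s}\Big).$$
The same formula with $s=h=k$ gives $(A+\delta)^2/2$ for the set $V$. Therefore, if $h<k/2$,
$$\sigma_S^2-\sigma_V^2\ge\frac{A\delta}2-\frac{A^2j}{4k}\ge\frac{A\delta}4.$$

The divergence from $P_0$ is again $n\delta^2/2$, so (B.1) applies. When $|\widehat S|\le s$, let $\tilde S$ be an $s$-element superset of $\widehat S$, so that $\sigma_{\widehat S}\ge\sigma_{\tilde S}$. Otherwise let $\tilde S$ be empty. Now (B.1) and (A.6) prove the claim, since $A\delta\ge c\psi$.

*Part (ii).* Put
$$Q=\lfloor p/k\rfloor,\qquad\delta^2=\frac{\ln Q}{4n},\qquad L^2=\frac{k\kappa}3,\qquad A=\min\Big\{\frac12,\frac{\kappa\delta}{27k}\Big\}\ge\delta.$$
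Let $V$ be uniform on $\{1,\dots,Q\}$. Form $Q$ groups of $k$ predictors, and set
$$x_{il}=g_0+g_i+L(\xi_{il}-\bar\xi_i),\qquad y=Ag_0+\delta g_V+\epsilon,$$
where $\bar\xi_i=k^{-1}\sum_l\xi_{il}$. Any remaining predictors are independent standard normals and can be ignored. These laws are in $\mathcal G$.

Let $\theta_i$ be the coefficient vector of group $i$, and let $t_i$ be its sum. Then
$$\operatorname{var}(\mathbf x^\top\theta)\ge\sum_i\{t_i^2+L^2(|\theta_i|^2-t_i^2/k)\}\ge k|\theta|^2.$$
Since $\operatorname{var}(x_{il})\le2+L^2\le k\kappa$, Assumption 3 holds. Furthermore,
$$\mathbb E(y-\mathbf x^\top\theta)^2-1=\Big(A-\sum_it_i\Big)^2+\sum_i(t_i-\delta\mathbf 1\{i=V\})^2+L^2\sum_i\Big(|\theta_i|^2-\frac{t_i^2}k\Big).\tag{B.4}$$
Using group $V$ alone attains the value $(A-\delta)^2/2$.

A set $S$ of fewer than $2k$ predictors contains at most one complete group. Suppose it does not contain all of group $V$, and let $\theta$ be supported in $S$. A group with $m_i$ predictors in $S$, where $1\le m_i<k$, satisfies $|\theta_i|^2-t_i^2/k\ge t_i^2/(km_i)$. Let $z$ be the sum of $|t_i|$ over these incomplete groups. By the Cauchy–Schwarz inequality, the last term of (B.4) is at least $\kappa z^2/(6k)$.

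Minimizing over the coefficient sum of the complete group, if there is one, shows that (B.4) is at least
$$\frac{A^2}2+\delta^2-(A+2\delta)z+\frac{\kappa z^2}{6k}\ \ge\ \frac{A^2}2+\delta^2-\frac{27kA^2}{2\kappa}\ \ge\ \frac{(A-\delta)^2}2+\frac{A\delta}2.$$

Apply Lemma A.4 with $I=(\ln Q)/8$ and $\pi_0=1/Q$. The probability that $|\widehat S|\le s$ and $\widehat S$ contains all of group $V$ is less than $1/2$. Since $A\delta\ge c\psi$, (A.6) completes the proof. □
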